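\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Transport Barycenter in Nearly Linear Total Time\\ via Multiscale Descent-Ascent}
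\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent algorithms for the unregularized Wasserstein barycenter on a grid take nearly linear time per iteration, but their guarantees require polynomially many iterations to reach the accuracy that the grid can represent. We show that the whole computation can be done in nearly linear time. For fixed $d\ge2$ and arbitrary discrete measures $\mu_1,\dots,\mu_n$ on $[0,1]^d$ with $N$ atoms in total, our deterministic \emph{Multiscale Descent-Ascent} (MSDA) algorithm minimizes the barycenter functional globally, to additive error $\varepsilon$, in $O((N+n\varepsilon^{-d/2})\log^{d+6}(1/\varepsilon))$ arithmetic operations. Nothing is assumed about the masses, the Kantorovich potentials or the iterates. For $n$ bounded densities discretized on an $m$-point grid of mesh $h$, it uses $O(nm\log^{d+6}m)$ operations, has objective error $O(h^2)$, and returns a measure within $O(h)$ of the true barycenter in the 1-Wasserstein distance. No measure with $O(m)$ atoms can improve either order in general. The proof shows that the reduced costs of any potentials admit a hierarchical approximation whose size decays geometrically toward coarse scales. A descent-ascent iteration can then spend almost all of its steps at those scales.
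\end{abstract}

\section{Introduction}

The barycenter of \citet{AC} averages probability measures by minimizing a weighted sum of squared Wasserstein distances. In applications to images and shapes \citep{Sol}, the inputs are $n$ densities on a grid with $m$ points and mesh $h=m^{-1/d}$. Restricting the barycenter to such a grid can already increase its objective value by order $h^2$, so $h^2$ is the natural target accuracy. The question studied here is whether this accuracy can be reached in about the time it takes to read the data.

\citet{WDHA} came close in one respect. Their Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm, built on the method of \citet{JL}, has a practical version that costs $O(nm\log m)$ per iteration. Their convergence theorem, however, concerns stationary points, uses a projection of quadratic cost, and assumes bounded iterates. \citet{SGA} later proved a global $O(T^{-1/2})$ rate for $T$ steps of Sobolev gradient ascent, assuming bounded gradients along the trajectory. \citet{XZC} obtained a similar rate for a mirror descent that solves $n$ transport problems per step. For general fixed-support problems, iterative Bregman projections take $\widetilde O(nm^2/\varepsilon^2)$ operations \citep{Kro}, and the method of \citet{DT} takes $\widetilde O(nm^2/\varepsilon)$. All these guarantees call for at least order $1/\varepsilon$ iterations. Even at $O(nm)$ operations per iteration, accuracy $\varepsilon=h^2$ would cost $nm^{1+2/d}$, which for images is quadratic in the number of pixels.

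Combinatorial methods have not closed this gap. Exact barycenters are computable in polynomial time in fixed dimension, with an exponent that grows with $d$ \citep{AB}. Transport between two grid histograms can be solved in time $m^{1+1/d+o(1)}$ by minimum-cost flow \citep{JP}, but the linear program for three or more measures is not a flow problem \citep{Lin}. Fast geometric approximation algorithms are known for the unsquared Euclidean cost \citep{KNP,ARSY}, where the triangle inequality is available.

In this paper we answer the question affirmatively, to our knowledge for the first time. As in WDHA, we combine descent-ascent updates with convexification of the potentials. The difference is that the geometry of the update is rebuilt from the current potentials. We approximate their reduced costs on trees with $\widetilde O(2^{jd})$ nodes at scale $2^{-j}$. The multipliers at that scale have average range $4^{-j}$, so they need only $\widetilde O(4^{-j}/h^2)$ updates. For $d\ge2$, the product of these two quantities is $\widetilde O(m)$ at every scale.

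\paragraph{Contributions.}
\begin{itemize}
\item We prove that the outer iteration of MSDA converges globally and linearly down to an $O(h^2)$ error, with a contraction factor that depends only on $d$ (Theorem~\ref{thm:rate}).
\item We bound the total cost by $O((N+n\varepsilon^{-d/2})\log^{d+6}(1/\varepsilon))$ for arbitrary point clouds and arbitrary barycentric weights (Theorem~\ref{thm:main}). The error is measured against the true barycenter, whose support is unrestricted.
\item For bounded densities, we recover the continuous barycenter to the resolution of the grid in nearly linear time (Theorem~\ref{thm:density}). The densities may vanish or jump.
\end{itemize}
The results are theoretical. Constants and logarithmic factors are large, and we report no experiments. We count real arithmetic operations, comparisons, $\exp$ and $\log$ at unit cost, and do not analyze rounding errors.

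\paragraph{Notations.}
The dimension $d\ge2$ is fixed and $\Omega=[0,1]^d$. The letter $C$ and the notation $O(\cdot)$ hide constants that depend only on $d$, and $\widetilde O(\cdot)$ also hides logarithmic factors. We write $[n]=\{1,\dots,n\}$, $s_+=\max(s,0)$, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $v^\up$ is the parent of a node $v$ in a rooted tree. Appendix~\ref{app:not} lists the remaining notation, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminary}

\subsection{Barycenter Functional and Dyadic Grid}

Fix weights $w_i>0$ with $\sum_iw_i=1$. For $\gamma_i\in\Pi(\mu_i,\nu)$, set
\[
\cost(\bm\gamma)=\sum_{i=1}^nw_i\int\tfrac12\|x-z\|_2^2\,d\gamma_i(x,z),\qquad
\F(\nu)=\min_{\bm\gamma}\cost(\bm\gamma),\qquad \F^*=\min_\nu\F(\nu).
\]
The last minimum is over all probability measures on $\R^d$, and a minimizer is a barycenter. Until Theorem~\ref{thm:main}, each $\mu_i$ is supported on a finite set $X_i\subset[1/4,3/4]^d$, and $N=\sum_i|X_i|$.

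Let $J\ge2$, $h=2^{-J}$, $G=\{0,h,\dots,1-h\}^d$ and $m=|G|$. For $0\le j\le J$, put $t_j=4^{-j}$. A \emph{cell of level $j$} is a set $Z=G\cap(\zeta_Z+[0,2^{-j})^d)$ with corner $\zeta_Z\in G\cap2^{-j}\mathbb Z^d$. The cells form a tree $\T_0$, whose leaves we identify with the points of $G$.

Let $\F_G$ be the minimum of $\F$ over measures on $G$. A barycenter is supported in $[1/4,3/4]^d$. Rounding each coordinate randomly and without bias to a neighboring grid value shows that
\begin{equation}\label{eq:grid}
\F^*\le\F_G\le\F^*+dh^2/8.
\end{equation}

\subsection{Dual Potentials and Reduced Costs}

Given potentials $\psi_i:G\to\R$, define
\[
\varphi_i(x)=\max_{z\in G}\{\ip xz-\psi_i(z)\},\qquad
\widehat\psi_i(z)=\max_{x\in X_i}\{\ip xz-\varphi_i(x)\}.
\]
Both are convex on $\R^d$, and $\widehat\psi_i\le\psi_i$ on $G$. The dual objective is
\[
\D(\bm\psi)=\sum_iw_i\int\big(\tfrac12\|x\|_2^2-\varphi_i(x)\big)\,d\mu_i(x)+\kappa,\qquad
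\kappa=\min_{z\in G}\Big\{\tfrac12\|z\|_2^2-\sum_iw_i\psi_i(z)\Big\}.
\]
For $z\in G$, the \emph{reduced costs} and the \emph{slack} are
\[
g_i(x,z)=\varphi_i(x)+\psi_i(z)-\ip xz\ge0,\qquad
\sigma(z)=\tfrac12\|z\|_2^2-\sum_iw_i\psi_i(z)-\kappa\ge0.
\]
For any $\nu$ on $G$ and $\gamma_i\in\Pi(\mu_i,\nu)$, expanding the square gives
\begin{equation}\label{eq:gap}
\cost(\bm\gamma)-\D(\bm\psi)=\int\sigma\,d\nu+\sum_iw_i\int g_i\,d\gamma_i.
\end{equation}
In particular, $\D(\bm\psi)\le\F_G$.

\subsection{Second Differences}

Write $\omega_Rf(x)=\sum_{k=1}^d[f(x+R\mathbf e_k)+f(x-R\mathbf e_k)-2f(x)]$. If $f$ is convex and $A$ is an affine minorant of $f$ with $A(x)=f(x)$, then
\begin{equation}\label{eq:omega}
0\le f(x')-A(x')\le\omega_Rf(x)\qquad\text{whenever }\|x'-x\|_1\le R.
\end{equation}
Indeed, $f-A$ is convex and nonnegative, and $\omega_Rf(x)$ is the sum of its values at the vertices of this ball.

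\section{Multiscale Minimax Formulation for Optimal Transport Barycenter}

We replace the right side of \eqref{eq:gap} by a penalized problem on trees, and solve that problem by descent-ascent. Its multipliers remove a fixed fraction of the dual error.

\subsection{Existing Tools}

Several ingredients come from earlier work. Our clusters are a functional version of the hierarchies of Macbeath regions used to approximate convex bodies \citep{AFM,AM}. We count them with Minty's change of variables, which \citet{CPT} used for entropic transport. Pairing clusters with cells resembles a well-separated pair decomposition \citep{CK}. Matching mass upward in a tree is classical \citep[see][]{DSS}, and quadtrees serve as preconditioners in \citet{KNP}.

Updating dual blocks at different rates, stabilized by a mixture of Bregman divergences, is an idea of \citet{ZJ}. Their method updates all primal variables at every step, which would be too costly here. We avoid this by using the dilated entropy of \citet{Hoda}. Our multiplier rule combines the extrapolation of \citet{CP} with a mass-weighted quadratic regularizer, as in the area-convexity method of \citet{She}. That method was applied to transport by \citet{JST} and to barycenters by \citet{DT}.

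\subsection{A Tree Relaxation of the Reduced Problem}

\begin{definition}
A \emph{center tree} for a finite set $X$ is a rooted tree whose leaves have level $J$, together with a map from $X$ onto its leaves. We write $X_a$ for the set of points mapped into the subtree of a node $a$.

A \emph{pair tree} is built from a center tree and $\T_0$. Its nodes of depth $j\le J$ are pairs $(a,Z)$, where $Z$ is a cell of level $j$, and its root is the pair of roots. Each node of depth less than $J$ is \emph{open} or \emph{closed}. The root is open, and nodes below a closed node are closed. An open node $(a,Z)$ has as children all $(a',Z')$ with $a'^\up=a$ and $Z'^\up=Z$. A closed node has as children all $(a,Z')$ with $Z'^\up=Z$.
\end{definition}

For each $z\in G$, the sets $X_a$ for which $(a,z)$ is a leaf partition $X$. Our first lemma says that a small pair tree describes the reduced cost of \emph{any} potential up to a constant factor. In this lemma and the next, we fix one measure and drop its index.

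\begin{lemma}[Compression of the reduced cost]\label{lem:tree}
Suppose $\max\psi-\min\psi\le d$. In $O((|X|+m)J^{d+3})$ operations one can construct a center tree and a pair tree, each with at most $CJ^{d+1}2^{jd}$ nodes at depth $j$, and numbers $c(a,z)\ge0$ such that every leaf $(a,z)$ satisfies
\begin{align}
c(a,z)\le g(x,z)&\le5c(a,z)+2h^2&&\text{if }x\in X_a,\label{eq:leaf}\\
g(x,z)&\le6c(a,z)+2d\,t_k&&\text{if $x\in X_b$ for an ancestor $b$ of $a$ of level $k$.}\label{eq:anc}
\end{align}
\end{lemma}

The same construction approximates the second conjugate, even when $X$ is not a grid.

\begin{lemma}[Convexification]\label{lem:convex}
In $O((|X|+m)J^{d+4})$ operations, any $\psi$ can be decreased, without changing $\varphi$ on $X$, so that
\begin{equation}\label{eq:convexified}
\widehat\psi\le\psi\le\widehat\psi+3h^2\ \text{ on }G,\qquad\max\psi-\min\psi\le d.
\end{equation}
This does not decrease $\D$.
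\end{lemma}

Assume from now on that every $\psi_i$ satisfies \eqref{eq:convexified}. We next assign a price to moving mass inside a cell. Put $R_j=2d\,2^{-j}$, and call a cell $Z$ of level $j$ \emph{interior} if $\zeta_Z\pm R_j\mathbf e_k\in G$ for all $k$. Set $\rho_i(G)=1$, and for $Z$ of level $j\ge1$ set
\[
\rho_i(Z)=\begin{cases}\min\{\rho_i(Z^\up),\ t_j+|\omega_{R_j}\psi_i(\zeta_Z)|\}&\text{if $Z$ is interior,}\\ \rho_i(Z^\up)&\text{otherwise.}\end{cases}
\]
Thus $t_j\le\rho_i(Z)\le\rho_i(Z^\up)\le1$. A single $\rho_i(Z)$ may be much larger than $t_j$. The following bound on the average over $i$ is what keeps the running time linear in $n$.

\begin{lemma}[Cell weights]\label{lem:rho}
For every cell $Z$ of level $j$, all $z,z'\in Z$ and all $x\in X_i$,
\[
g_i(x,z')\le2g_i(x,z)+C\rho_i(Z),\qquad\sum_iw_i\rho_i(Z)\le C\big(t_j+\sigma(z)\big).
\]
\end{lemma}

Let $\T_i$ be the pair tree for $(X_i,\psi_i)$, with leaf costs $c_i$. A \emph{flow} is a function $p\ge0$ on the nodes of $\T_0,\dots,\T_n$ that equals $1$ at each root and, at each internal node, equals the sum of its values at the children. Define $c(z)=\sigma(z)$ on the leaves of $\T_0$, $c(v)=w_ic_i(v)$ on the leaves of $\T_i$, and $c=0$ elsewhere. For each depth $j\in[J]$ and each $i\in[n]$, we introduce two families of constraints $p_e\le q_e$ with weights $r_e$:
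\begin{center}
\begin{tabular}{llll}
\hline
constraint $e$&$p_e$&$q_e$&$r_e$\\
\hline
source: $(i,a)$, $a$ of level $j$ in the $i$th center tree&$\sum_Zp(a,Z)$&$\mu_i(X_a)$&$w_it_{j-1}$\\
target: $(i,Z)$, $Z$ a cell of level $j$&$\sum_ap(a,Z)$&$p(Z)$&$w_i\rho_i(Z^\up)$\\
\hline
\end{tabular}
\end{center}
Both sums run over nodes of $\T_i$ of depth $j$. The tree relaxation is the problem of minimizing over flows
\[
\mathcal Q(p)=\sum_vc(v)p(v)+\sum_er_e(p_e-q_e)_+.
\]
Since $(p_e-q_e)_+=\max_{u\in[0,1]}u(p_e-q_e)$, this is a bilinear minimax problem.

\begin{lemma}[Rounding]\label{lem:round}
Let $p$ be a flow, and let $\nu$ be its restriction to the leaves of $\T_0$. In $O((N+nm)J^{d+2})$ operations one can construct $\gamma_i\in\Pi(\mu_i,\nu)$ with
\[
\cost(\bm\gamma)-\D(\bm\psi)\le C_1\big(\mathcal Q(p)+h^2\big),
\]
where $C_1\ge1$ depends only on $d$.
\end{lemma}

\subsection{Our Approach: Multiscale Descent-Ascent Algorithm}

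Fix an integer $K\ge1$. The inner iteration defines flows $p^1,\dots,p^T$, where $T=K4^{J-1}$. For each $j\in[J]$, we divide $[T]$ into $K_j=K4^{J-j}$ consecutive \emph{$j$-blocks} of length $4^{j-1}$. The multipliers of depth $j$ change only between $j$-blocks.

\paragraph{Ascent.}
For a constraint $e$ of depth $j$, let $p_k,q_k$ be the averages of $p_e,q_e$ over the $k$th $j$-block. Suppressing the index $e$, set $u_{-1}=u_0=0$ and, for $k\ge1$,
\begin{equation}\label{eq:ascent}
\begin{gathered}
u_k\in\argmax_{u\in[0,1]}\Big\{u\sum_{l=1}^k(p_l-q_l)-\frac{p_k+q_k}2\,u^2\Big\},\\
y_k=2u_{k-1}-u_{k-2},\qquad\beta_k=\tfrac12(u_{k-1}^2-u_{k-2}^2).
\end{gathered}
\end{equation}
The prices $y_k,\beta_k$ are known before block $k$ starts. The Lagrangian at step $\tau$ is
\[
\mathcal L_\tau(p)=\sum_vc(v)p(v)+\sum_er_e\big[y_{e,k}(p_e-q_e)+\beta_{e,k}(p_e+q_e)\big],
\]
where, for $e$ of depth $j$, the index $k$ refers to the $j$-block containing $\tau$.

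\paragraph{Descent.}
Set $\rho(v)=w_i\rho_i(Z)$ for $v=(a,Z)\in\T_i$, and $\rho(Z)=\sum_iw_i\rho_i(Z)$ for $Z\in\T_0$. For a node $v$ of depth $j$, let $\Lambda(v)=170(J-j)\rho(v)$. If $v$ is not a root, let $\lambda(v)=\Lambda(v^\up)-\Lambda(v)$. The constraints that involve $p(v)$ have total weight at most $2\rho(v^\up)$, and $\rho(v)\le\rho(v^\up)$. Hence
\begin{equation}\label{eq:lambda}
85\sum_{e\text{ involving }v}r_e\le170\rho(v^\up)\le\lambda(v)\le170J\rho(v^\up).
\end{equation}
With $\KL(s,s')=s\log(s/s')-s+s'$, define
\begin{equation}\label{eq:descent}
p^\tau=\argmin_{\text{flows }p}\Big\{\mathcal L_\tau(p)+\sum_{v\text{ not a root}}\lambda(v)\avg_{\tau'}\KL\big(p(v),p^{\tau'}(v)\big)\Big\}.
\end{equation}
For $v$ of depth $j$, the average is over the $j$-block preceding the one that contains $\tau$. During the first $j$-block, $p^{\tau'}(v)$ is replaced by $\vartheta=m^{-3}$.

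\paragraph{Potential update.}
The inner iteration returns $\bar p=\frac1T\sum_\tau p^\tau$. For each source constraint $e=(i,a)$ of depth $j$, it also returns $\alpha_{i,a}=t_{j-1}\avg_{k\in[K_j]}y_{e,k}$. Let $A_i(a)$ be the sum of $\alpha_{i,b}$ over the non-root nodes $b$ on the path from the root to $a$, including $a$. The new potentials are
\begin{equation}\label{eq:update}
\psi_i^+(z)=\psi_i(z)-\tfrac12\min\{c_i(a,z)+A_i(a):(a,z)\text{ is a leaf of }\T_i\}.
\end{equation}

\begin{algorithm}[H]
\caption{Multiscale Descent-Ascent Algorithm}\label{alg:main}
\begin{algorithmic}
\STATE Initialize $\psi_i(z)=\|z\|_2^2/2$ for $i\in[n]$;
\FOR{$\ell=1,2,\dots$}
\STATE Convexify each $\psi_i$ (Lemma~\ref{lem:convex}), build $\T_i$ (Lemma~\ref{lem:tree}), and compute $\sigma$ and $\rho_i$;
\STATE Compute $\bar p$ and $\alpha$ from \eqref{eq:ascent} and \eqref{eq:descent};
\STATE Round $\bar p$ to a measure $\nu^\ell$ and couplings $\bm\gamma^\ell$ (Lemma~\ref{lem:round});
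\STATE Replace each $\psi_i$ by $\psi_i^+$ from \eqref{eq:update};
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We start with a single constraint. Its accumulated violation is bounded by the prices paid, up to a term that measures how fast the masses move. Write $\Hel(s,s')=(\sqrt s-\sqrt{s'})^2$.

\begin{lemma}[Multiplier rule]\label{lem:price}
Let $p_k,q_k\ge0$ be arbitrary for $0\le k\le L+1$, and set $H_k^2=\Hel(p_k,p_{k-1})+\Hel(q_k,q_{k-1})$. The rule \eqref{eq:ascent} satisfies $\sum_{k=1}^Ly_k\ge0$, $\sum_{k=1}^L\beta_k\le1/2$, and
\[
\Big(\sum_{k=1}^L(p_k-q_k)\Big)_+\le\sum_{k=1}^L\big[y_k(p_k-q_k)+\beta_k(p_k+q_k)\big]+3(p_{L+1}+q_{L+1})+85\sum_{k=1}^{L+1}H_k^2.
\]
\end{lemma}

The proximal terms in \eqref{eq:descent} cancel the last sum, separately at each depth. This gives the following guarantee.

\begin{lemma}[Inner iteration]\label{lem:inner}
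There is a constant $C_2=C_2(d)$ such that the following holds for $K=\lceil C_2J^3\rceil$. All $\alpha_{i,a}$ are nonnegative, and for every $z\in G$ and all leaves $(a_i,z)\in\T_i$, $i\in[n]$,
\[
\mathcal Q(\bar p)\le h^2+2\sigma(z)+\sum_iw_i\Big[c_i(a_i,z)+A_i(a_i)-\sum_a\alpha_{i,a}\mu_i(X_a)\Big].
\]
\end{lemma}

We use this value of $K$ from now on.

\begin{theorem}[Convergence rate of MSDA]\label{thm:rate}
For all inputs and all $\ell\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\F(\nu^\ell)-\F^*\le\cost(\bm\gamma^\ell)-\F^*\le C\Big(1-\frac1{2C_1}\Big)^{\ell}+Ch^2.
\]
\end{theorem}

\subsection{Computational Complexities}

Writing down all $T$ flows would cost at least order $nm/h^2$. We compute only the block averages that the algorithm uses. Up to a constant, the objective in \eqref{eq:descent} is $\sum_v[B(v)p(v)+\lambda(v)p(v)\log p(v)]$, where
\begin{equation}\label{eq:B}
B(v)=\big(\text{coefficient of $p(v)$ in }\mathcal L_\tau\big)-\lambda(v)\Big(1+\avg_{\tau'}\log p^{\tau'}(v)\Big).
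\end{equation}
Set $U=0$ on the leaves, and define upward
\begin{equation}\label{eq:dp}
U(v)=-\Lambda(v)\log\sum_{v':\,v'^\up=v}\exp\Big(-\frac{B(v')+U(v')}{\Lambda(v)}\Big),\qquad
\chi(v)=\exp\Big(\frac{U(v^\up)-B(v)-U(v)}{\Lambda(v^\up)}\Big).
\end{equation}
We will show that $p^\tau(v)=\chi(v)p^\tau(v^\up)$, and that the ratios $\chi(v)$ at depth $j$ are constant on each $j$-block. Algorithm~\ref{alg:cycle} uses this to process one $j$-block.

\begin{algorithm}[H]
\caption{$\textsc{Cycle}(j)$}\label{alg:cycle}
\begin{algorithmic}
\STATE Compute $B$ at depth $j$, then $U$ at depth $j-1$ and $\chi$ at depth $j$, by \eqref{eq:B} and \eqref{eq:dp};
\IF{$j>1$}
\STATE Call $\textsc{Cycle}(j-1)$ four times; average the results to get $\avg p$ and $\avg\log p$ at depth $j-1$;
\ELSE
\STATE Set $\avg p=1$ and $\avg\log p=0$ at the roots;
\ENDIF
\STATE At depth $j$, set $\avg p(v)=\chi(v)\avg p(v^\up)$ and $\avg\log p(v)=\log\chi(v)+\avg\log p(v^\up)$;
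\STATE Store these averages, update the multipliers of depth $j$ by \eqref{eq:ascent}, and return the averages.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Cost of the inner iteration]\label{lem:cycle}
$K$ consecutive calls of $\textsc{Cycle}(J)$ compute $\bar p$ and $\alpha$ exactly, in $O(nmJ^{d+5})$ operations in total.
\end{lemma}

We can now state the main result.

\begin{theorem}[Total complexity]\label{thm:main}
Fix $d\ge2$. Let $\mu_1,\dots,\mu_n$ be discrete probability measures on $\Omega$ with $N$ atoms in total, let $w_i>0$ sum to one, and let $0<\varepsilon\le1/2$. A deterministic algorithm computes a probability measure $\nu$ on $\Omega$ with $O(\varepsilon^{-d/2})$ atoms, and couplings $\gamma_i\in\Pi(\mu_i,\nu)$, such that
\[
\F(\nu)\le\cost(\bm\gamma)\le\F^*+\varepsilon,
\]
using $O\big((N+n\varepsilon^{-d/2})\log^{d+6}(1/\varepsilon)\big)$ operations.
\end{theorem}

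In the last theorem, $m$ and $h$ describe the grid of the data. Divide $\Omega$ into $m\ge2^d$ cubes of side $h=m^{-1/d}$. Let $\mu_i^h$ place the $\mu_i$-mass of each cube at its center of mass. For an image, viewed as a piecewise constant density, $\mu_i^h$ is the histogram on the pixel centers.

\begin{theorem}[Recovery of the continuous barycenter]\label{thm:density}
Let $\mu_1,\dots,\mu_n$ have densities on $\Omega$ with $\sum_iw_i\|\mu_i\|_\infty\le M$. Let $\F$ be their barycenter functional and $\bar\nu$ their barycenter. From $\mu_1^h,\dots,\mu_n^h$, the algorithm computes in $O(nm\log^{d+6}m)$ operations a measure $\nu$ with $O(m)$ atoms such that
\[
\F(\nu)-\F(\bar\nu)\le CMh^2,\qquad\W_1(\nu,\bar\nu)\le C\sqrt M\,h.
\]
\end{theorem}

\begin{remark}
(i) Both orders in $h$ are optimal. Let every $\mu_i$ be uniform on $\Omega$, so that $\bar\nu$ is uniform too. If $\nu$ has $k$ atoms, the balls of radius $k^{-1/d}/C$ around them cover at most half of $\Omega$. Hence $\W_1(\nu,\bar\nu)\ge k^{-1/d}/C$ and $\F(\nu)-\F(\bar\nu)\ge k^{-2/d}/C$. In particular, merely listing the atoms of an $\varepsilon$-optimal measure takes order $\varepsilon^{-d/2}$ time.
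(ii) For $n=2$, the value $\F^*$ is $w_1w_2$ times the optimal transport cost between $\mu_1$ and $\mu_2$. Theorem~\ref{thm:main} therefore approximates the squared 2-Wasserstein distance between arbitrary point clouds in $\Omega$ in $\widetilde O(N+\varepsilon^{-d/2})$ operations.
(iii) Entropy enters only through proximal steps. All guarantees concern the unregularized functional.
\end{remark}

\section{Conclusion}

In every fixed dimension $d\ge2$, the unregularized barycenter of $n$ bounded densities can be computed to the accuracy of their grid in time nearly linear in the size of the data. The same algorithm handles arbitrary point clouds. It needs no regularity of the transport maps, because convexity alone bounds the size of each level of the trees. Two questions remain: whether a simplified version is competitive in practice, and whether errors far below $h^2$ can be reached at nearly the same cost.

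\appendix

\section{List of Notations}\label{app:not}

\begin{center}
\begin{tabular}{r|l}
\textbf{Notation}&\textbf{Meaning}\\
\hline
$G,\ h=2^{-J},\ t_j=4^{-j}$&grid, mesh, squared side length at level $j$\\
$\psi_i,\ \varphi_i,\ \widehat\psi_i$&potential, its conjugate, its second conjugate over $X_i$\\
$g_i,\ \sigma,\ \D$&reduced cost, slack, dual objective\\
$\omega_R$&sum of the $d$ second differences with step $R$\\
$\T_0,\ \T_i,\ X_a$&cell tree, pair trees, points below the center $a$\\
$c_i,\ \rho_i$&leaf costs, cell weights\\
$p_e,\ q_e,\ r_e,\ \mathcal Q$&two sides and weight of a constraint, relaxed objective\\
$\Lambda,\ \lambda,\ K_j$&entropy weights, number of $j$-blocks
\end{tabular}
\end{center}

\section{Technical Details}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tree}}

For $x\in\Omega$ we have $\varphi(x)\le d-\min\psi$, so $0\le g(x,z)\le2d$. There is also a point $z_x\in G$ with $g(x,z_x)=0$. Write $g^{(j)}=g+t_j$ and $\wid_\xi(S)=\max_{s,s'\in S}\ip\xi{s-s'}$. We use the standard packing bound: in any norm on $\R^d$, a ball of radius $R$ contains at most $(1+2R/r)^d$ points with pairwise distances at least $r$.

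\paragraph{Step 1: local norms.}
Define
\[
|\xi|_{x,j}=\max\Big\{2^j\|\xi\|_\infty,\ \max_{z,z'\in G}\frac{\ip\xi{z-z'}}{g^{(j)}(x,z)+g^{(j)}(x,z')}\Big\}.
\]
This is a norm in $\xi$, and
\begin{equation}\label{eq:levels}
|\xi|_{x,j-1}\le|\xi|_{x,j}\le4|\xi|_{x,j-1}.
\end{equation}
We claim that
\begin{equation}\label{eq:stable}
|x'-x|_{x,j}\le s\le\tfrac18\quad\Longrightarrow\quad|g(x',z)-g(x,z)|\le4s\,g^{(j)}(x,z)\ \text{ for all }z\in G.
\end{equation}
Let $f(z)=g(x,z)-\ip{x'-x}{z-z_x}$. The function $g(x',\cdot)$ differs from $f$ by a constant and has minimum zero, so it equals $f-\min_Gf$. The hypothesis gives $|f(z)-g(x,z)|\le s(g(x,z)+2t_j)$. Since $f(z_x)=0$, it follows that $-2st_j\le\min_Gf\le0$. This proves \eqref{eq:stable}. Under the same hypothesis, the norms $|\cdot|_{x,j}$ and $|\cdot|_{x',j}$ therefore agree within a factor of $2$.

\paragraph{Step 2: the center tree.}
The non-root nodes, called centers, are copies of points of $X$. Step 3 equips each center $a$ of level $j$ with a norm $\|\cdot\|_a$ that can be evaluated in $O(J)$ operations and satisfies
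\begin{equation}\label{eq:proxy}
|\xi|_{a,j}\le\|\xi\|_a\le C_0|\xi|_{a,j},
\end{equation}
where $C_0\ge1$ depends only on $d$. Put $\theta=1/(16C_0J)$.

Initially, assign every point to the root at level $0$. For $j=1,\dots,J$, go through the points $x\in X$. If an existing center $a$ of level $j$ has $\|x-a\|_a\le\theta$, assign $x$ to it at level $j$. Otherwise create a center of level $j$ at $x$ and assign $x$ to it. Its parent is the node to which $x$ was assigned at level $j-1$. The assignments at level $J$ define the map from $X$ to the leaves. By construction,
\begin{equation}\label{eq:sep}
|a'-a|_{a,j}>\theta/C_0\quad\text{if $a,a'$ have level $j$ and $a$ was created first.}
\end{equation}

Let $a_1,\dots,a_j$ be the centers on a downward path, indexed by level, and let $a_{j+1}\in X$ satisfy $\|a_{j+1}-a_j\|_{a_j}\le\theta$. Then $|a_{l+1}-a_l|_{a_l,k}\le\theta$ for $k\le l\le j$, by \eqref{eq:levels} and \eqref{eq:proxy}. For $1\le k\le j$ and $k\le l\le j+1$, we obtain
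\begin{equation}\label{eq:chain}
\frac34\le\frac{g^{(k)}(a_l,z)}{g^{(k)}(a_k,z)}\le\frac43\quad\text{for all }z\in G,\qquad\qquad\|a_l-a_k\|_{a_k}\le\frac18.
\end{equation}
The first assertion follows from at most $J$ applications of \eqref{eq:stable}, since $4\theta J\le1/4$. It implies that each link of the path from $a_k$ to $a_l$ has length at most $2\theta$ in $|\cdot|_{a_k,k}$. Hence $\|a_l-a_k\|_{a_k}\le2C_0J\theta=1/8$.

\paragraph{Step 3: computable norms.}
For each center $a$ of level $j$, we store $\varphi(a)$ and the list
\[
S_a=\{z\in G:g(a,z)\le8t_j\}.
\]
The list of the root is $G$. When $a$ is created, \eqref{eq:proxy} is known at all earlier levels, so \eqref{eq:chain} compares $a$ with its ancestors. For $j\ge2$ and $z\in S_a$, it gives $g(a^\up,z)\le3t_{j-1}$. Thus $z_a\in S_a\subset S_{a^\up}$ for every $j\ge1$, and $\varphi(a)$ and $S_a$ can be computed in $O(|S_{a^\up}|)$ operations.

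We summarize each list $S$ by at most $d$ vectors. Fix $s_0\in S$. Successively choose $v_k\in S-s_0$ farthest from the span of $v_1,\dots,v_{k-1}$, until the span contains $S-s_0$. Expand any element of $S-s_0$ in these vectors. Projecting onto the $k$th Gram--Schmidt direction shows that its $k$th coefficient is, in absolute value, at most one plus the sum of the absolute values of the later coefficients. The absolute values of all coefficients thus sum to at most $2^d$. Consequently,
\[
\widetilde\wid_\xi(S):=2^{d+1}\max_k|\ip\xi{v_k}|\quad\text{lies between }\wid_\xi(S)\text{ and }2^{d+1}\wid_\xi(S),
\]
where an empty maximum is zero. The summary costs $O(|S|)$ operations.

If $a_0,\dots,a_j=a$ is the path from the root to $a$, define
\[
\|\xi\|_a=4\max\Big\{2^j\|\xi\|_\infty,\ \max_{0\le k\le j}\widetilde\wid_\xi(S_{a_k})/t_k\Big\}.
\]
For $z\in S_{a_k}$, we have $g^{(j)}(a,z)\le12t_k$ if $k\ge1$, by \eqref{eq:chain}, and $g^{(j)}(a,z)\le(2d+1)t_0$ if $k=0$. This proves the upper bound in \eqref{eq:proxy}, with $C_0=2^{d+3}\max(24,4d+2)$.

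For the lower bound, fix $z,z'$ and put $s=g^{(j)}(a,z)+g^{(j)}(a,z')>t_j$. Let $k$ be the largest level with $s\le t_k$, or $k=0$ if there is none. Then $k<j$ and $t_k\le4s$. Also $z,z'\in S_{a_k}$, by \eqref{eq:chain} if $k\ge1$ and trivially if $k=0$. Therefore $\ip\xi{z-z'}/s\le4\wid_\xi(S_{a_k})/t_k\le\|\xi\|_a$.

\paragraph{Step 4: counting.}
For a center $a$ of level $j$, let $L_a\ge1$ be the number of cells of level $j$ that meet $S_a$. We prove that
\begin{equation}\label{eq:count}
\sum_{a\text{ of level }j}L_a\le CJ^d2^{jd}.
\end{equation}
Let $\Psi$ be the convex conjugate on $\R^d$ of $\varphi+\frac12\|\cdot\|_2^2$, and set
\[
\Gamma(a,s)=\varphi(a)+\tfrac12\|a\|_2^2+\Psi(s)-\ip as\ge0.
\]
For $z\in G$, the inequality $\varphi\ge\ip\cdot z-\psi(z)$ gives $\Psi(s)\le\psi(z)+\frac12\|s-z\|_2^2$. Hence
\begin{equation}\label{eq:minty}
\Gamma(a,a+z+v)\le g(a,z)+\tfrac12\|v\|_2^2\qquad(z\in G,\ v\in\R^d).
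\end{equation}
Put $t=(8+d)t_j$ and consider the compact convex set
\[
\mathcal K_a=\{s\in[-1,3]^d:\Gamma(a,s)\le t\}.
\]
By \eqref{eq:minty}, it contains $a+z+[-2^{-j},2^{-j}]^d$ for every $z\in S_a$. Therefore
\begin{equation}\label{eq:volume}
\vol(\mathcal K_a)\ge2^{-jd}L_a,
\end{equation}
and $\wid_\xi(\mathcal K_a)\ge2^{-j}\|\xi\|_\infty$. Moreover, $\Gamma(a,a+z_a)=0$. By convexity and \eqref{eq:minty}, $\mathcal K_a$ contains $a+z_a+t_j(z-z_a)/g^{(j)}(a,z)$ for every $z\in G$. Thus $t_j|\ip\xi{z-z_a}|\le g^{(j)}(a,z)\wid_\xi(\mathcal K_a)$. Together, these bounds give
\begin{equation}\label{eq:width}
\wid_\xi(\mathcal K_a)\ge t_j|\xi|_{a,j}.
\end{equation}

John's theorem provides a point $o_a$ and an ellipsoid $E_a$ centered at the origin with $o_a+E_a\subset\mathcal K_a\subset o_a+dE_a$. We show that the sets $o_a+\frac12E_a$ have small overlap. Fix $s$ such that the set $I$ of level-$j$ centers $a$ with $s\in o_a+\frac12E_a$ is nonempty, and define the norm
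\[
\|\xi\|_I=\max\{\ip\xi v:v\in\tfrac12E_a,\ a\in I\}.
\]
Let $a\in I$ and $v\in\frac12E_a$. Then $s\pm v\in\mathcal K_a$, so $\Psi(s+v)+\Psi(s-v)-2\Psi(s)\le2t$. For every $b\in I$, it follows that
\[
\Gamma(b,s+v)+\Gamma(b,s-v)\le2\Gamma(b,s)+2t\le4t.
\]
Both terms on the left are nonnegative. Their difference, which is $\Psi(s+v)-\Psi(s-v)-2\ip bv$, therefore has absolute value at most $4t$. Comparing two centers $b,b'\in I$ gives $\|b-b'\|_I\le4t$.

On the other hand, $\wid_\xi(\mathcal K_a)\le4d\|\xi\|_I$ for $a\in I$. By \eqref{eq:sep} and \eqref{eq:width}, distinct members of $I$ are at $\|\cdot\|_I$-distance at least $\theta t_j/(4dC_0)$. The packing bound yields $|I|\le CJ^d$. Hence
\[
\sum_a\vol(\mathcal K_a)\le(2d)^d\sum_a\vol(o_a+\tfrac12E_a)\le CJ^d\vol([-1,3]^d),
\]
and \eqref{eq:count} follows from \eqref{eq:volume}.

\paragraph{Step 5: cost of the center tree.}
To decide whether some level-$j$ center $a$ has $\|x-a\|_a\le\theta$, descend from the root. Examine the children of a center $b$ only if $\|x-b\|_b\le1/8$. By \eqref{eq:chain}, this search misses no valid $a$.

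There are at most $CJ^d$ centers of level $1$, by \eqref{eq:count}. Suppose that $a$ is examined at level $k+1\ge2$. Step 1, applied to the pairs $(a^\up,x)$ and $(a^\up,a)$, gives $|a-x|_{x,k}\le1/2$ and $|\cdot|_{a,k+1}\le16|\cdot|_{x,k}$. By \eqref{eq:sep} and the packing bound, at most $CJ^d$ centers are examined per level. A search thus costs $O(J^{d+2})$ operations, and all searches cost $O(|X|J^{d+3})$.

Similarly, in the norm $|\cdot|_{b,k}$, the children of a center $b$ of level $k\ge1$ lie within $\theta$ of $b$ and are $\theta/(8C_0)$-separated. So $b$ has at most $C$ children. By \eqref{eq:count}, the lists at each level have total length at most $CJ^dm$. Computing all lists and summaries therefore costs $O(mJ^{d+1})$. At the end, we delete the centers with $X_a=\emptyset$.

\paragraph{Step 6: the pair tree.}
Declare a node $(a,Z)$ of depth $1\le j<J$ open if $a$ has level $j$ and $g(a,z)\le t_j$ for some $z\in Z$.

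We first count the nodes $(a,Z)$ of depth $j$ whose center has level $j$. For $j=1$ there are at most $CJ^d$. For $j\ge2$ the parent node is open, so some $z\in Z^\up$ has $g(a^\up,z)\le t_{j-1}$. By \eqref{eq:chain}, $g(a,z)\le\frac53t_{j-1}\le8t_j$. Thus $Z$ or one of its siblings meets $S_a$, and \eqref{eq:count} bounds the number of these nodes by $CJ^d2^{jd}$.

Every node of depth $j\ge1$ is obtained from such a node, at some depth $k\le j$, by refining the cell only. The number of nodes of depth $j$ is therefore at most $\sum_{k\le j}CJ^d2^{kd}2^{(j-k)d}\le CJ^{d+1}2^{jd}$. After sorting each list by cell, we can build the tree in $O(mJ^{d+2})$ operations.

For a leaf $(a,z)$ with $a$ of level $j$, set $c(a,z)=g(a,z)/3$ if $g(a,z)>t_j$, and $c(a,z)=0$ otherwise. If $j<J$, the first case holds, because the ancestor of the leaf at depth $j$ is closed. For $x\in X_a$, \eqref{eq:chain} gives $|g(x,z)-g(a,z)|\le(g(a,z)+t_j)/3$. This proves \eqref{eq:leaf} in both cases.

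Finally, $g(a,z)\le3c(a,z)+h^2$. If $b$ is an ancestor of $a$ of level $k\ge1$ and $x\in X_b$, two applications of \eqref{eq:chain} give $g^{(k)}(x,z)\le2g^{(k)}(a,z)$. Hence $g(x,z)\le6c(a,z)+3t_k$. For $k=0$ we use $g\le2d$. This proves \eqref{eq:anc}. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}

Replacing $\psi$ by any function between $\widehat\psi$ and $\psi$ leaves $\varphi$ unchanged on $X$. It therefore leaves $\widehat\psi$ unchanged and does not decrease $\D$. We use two operations of this kind.

The first replaces $\psi$ by $\min\{\psi,\min_G\psi+d\}$. It is admissible because $\varphi\ge-\min_G\psi$ on $X$, so that $\widehat\psi\le\min_G\psi+d$ on $G$. Afterwards Lemma~\ref{lem:tree} applies, and the defect
\[
\delta(z)=\psi(z)-\widehat\psi(z)=\min_{x\in X}g(x,z)
\]
is at most $2d$.

The second builds the pair tree and subtracts $c_*(z)=\min_ac(a,z)$ from $\psi(z)$, the minimum being over the leaves at $z$. By \eqref{eq:leaf}, $c_*(z)\le\delta(z)\le5c_*(z)+2h^2$. So this operation is admissible, and the new defect satisfies $\delta'(z)-2h^2\le\frac45(\delta(z)-2h^2)$. Alternating the two operations $O(J)$ times, starting and ending with the first, gives \eqref{eq:convexified}. \qed

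\subsection{Proof of Lemma~\ref{lem:rho}}

Write $\widehat\omega_i=\omega_{R_j}\widehat\psi_i(\zeta_Z)\ge0$. If $Z$ is interior, \eqref{eq:convexified} shows that $\widehat\omega_i$ differs from $\omega_{R_j}\psi_i(\zeta_Z)$ by at most $6dh^2$.

The first inequality holds for $Z=G$, since $g_i\le2d$. By induction on the level, it suffices to prove it for interior $Z$ with $t_j+|\omega_{R_j}\psi_i(\zeta_Z)|$ in place of $\rho_i(Z)$. For $x\in X_i$, the function $\widehat g=\varphi_i(x)+\widehat\psi_i-\ip x\cdot$ is nonnegative on $\R^d$. The points $z$, $z'$ and $2z-z'$ lie within $\ell_1$-distance $R_j$ of $\zeta_Z$. By \eqref{eq:omega},
\[
\widehat g(z')-2\widehat g(z)\le\widehat g(z')+\widehat g(2z-z')-2\widehat g(z)\le2\widehat\omega_i.
\]
Since $\widehat g\le g_i(x,\cdot)\le\widehat g+3h^2$ on $G$ and $h^2\le t_j$, the first inequality follows.

For the second, put $\widehat\sigma=\frac12\|\cdot\|_2^2-\sum_iw_i\widehat\psi_i-\kappa+dh^2/8$. On $G$ we have $dh^2/8\le\widehat\sigma\le\sigma+Ch^2$. Expanding the maxima that define the $\widehat\psi_i$ gives
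\[
\widehat\sigma(z)=\min_{\bm x\in X_1\times\dots\times X_n}\big\{\tfrac12\|z-\bar x\|_2^2+b_{\bm x}\big\},\qquad\bar x=\sum_iw_ix_i\in[\tfrac14,\tfrac34]^d,
\]
for some numbers $b_{\bm x}$. Evaluating at a grid point nearest to $\bar x$ shows that $b_{\bm x}\ge0$. Consequently, for all $z,z'\in\R^d$,
\begin{equation}\label{eq:sigma}
\widehat\sigma(z')\le2\widehat\sigma(z)+\|z-z'\|_2^2,\qquad\widehat\sigma(z)\ge\tfrac12\operatorname{dist}\big(z,[\tfrac14,\tfrac34]^d\big)^2.
\end{equation}
If $Z$ is interior and $z\in Z$, then
\[
\sum_iw_i\widehat\omega_i=dR_j^2-\omega_{R_j}\widehat\sigma(\zeta_Z)\le dR_j^2+2d\,\widehat\sigma(\zeta_Z)\le C(t_j+\sigma(z)),
\]
which proves the claim. If $Z$ is not interior, then either $R_j>1/16$, or every $z\in Z$ is at distance at least $1/8$ from $[1/4,3/4]^d$. In both cases $t_j+\sigma(z)\ge1/C$, using \eqref{eq:sigma} in the second. The claim then follows from $\rho_i\le1$. \qed

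\subsection{Proof of Lemma~\ref{lem:round}}

We use the following procedure twice. Place demands and supplies, each of total mass one, at the nodes of a tree. Starting from the leaves, match as much mass as possible at each node and pass the remainder to its parent. The demand passed upward from a node is the positive part of the demand minus the supply in its subtree. Everything is matched once the root has been processed.

Fix $i$. In its center tree, place the supply $\mu_i(x)$ at the leaf of $x$. For each leaf $(a,z)$ of $\T_i$, place at $a$ a demand $p(a,z)$ labeled $z$. For $e=(i,a)$, the demand in the subtree of $a$ is $p_e$ and the supply is $q_e$. The matching defines a coupling $\gamma_i'$ between $\mu_i$ and the measure $\nu_i(z)=\sum_ap(a,z)$. Apply \eqref{eq:leaf} to the demand matched at its initial node, and \eqref{eq:anc} to the rest. Demand of the second kind that is matched at $b$ was passed upward by a child of $b$. Hence
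\[
w_i\int g_i\,d\gamma_i'\le6\sum_{v\in\T_i}c(v)p(v)+2w_ih^2+2d\sum_{e=(i,a)}r_e(p_e-q_e)_+.
\]

Next run the procedure on $\T_0$. The demands are the atoms $(x,z)$ of $\gamma_i'$, placed at $z$, and the supply is $\nu$. Move mass from $(x,z)$ to $(x,z')$ when it is matched to $z'$. This gives $\gamma_i\in\Pi(\mu_i,\nu)$. Applying Lemma~\ref{lem:rho} in the cell where each move is matched, we get
\[
w_i\int g_i\,d\gamma_i\le2w_i\int g_i\,d\gamma_i'+C\sum_{e=(i,Z)}r_e(p_e-q_e)_+.
\]
Summing over $i$ and using \eqref{eq:gap} proves the inequality. Each elementary match exhausts a demand or a supply. There are thus $O(|X_i|+mJ^{d+1})$ pieces of mass, each handled at $O(J)$ nodes. \qed

\subsection{Proof of Lemma~\ref{lem:price}}

Write $f_k=p_k-q_k$, $s_k=p_k+q_k$, $W_k=\sum_{l=1}^kf_l$ and $\Delta_k=u_k-u_{k-1}$. Unmarked sums run over $1\le k\le L$. Telescoping gives $\sum y_k=\sum u_{k-1}+u_{L-1}\ge0$ and $\sum\beta_k=u_{L-1}^2/2\le1/2$.

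Let $\Phi_k=\max_{u\in[0,1]}(uW_k-s_ku^2/2)$. The maximum is attained at $u_k$, also for $k=0$, where $\Phi_0=0$. Optimality of $u_{k-1}$ gives
\[
\Phi_{k-1}\ge u_kW_{k-1}-\tfrac12s_{k-1}u_k^2+\tfrac12s_{k-1}\Delta_k^2.
\]
Hence $\Phi_k-\Phi_{k-1}\le u_kf_k-\frac12(s_k-s_{k-1})u_k^2-\frac12s_{k-1}\Delta_k^2$. Sum over $k$, sum the middle term by parts, and use $(W_L)_+\le\Phi_L+s_L/2$. This yields
\begin{equation}\label{eq:price1}
(W_L)_+\le\tfrac12s_L+\sum\big[u_kf_k+\beta_{k+1}s_{k-1}-\tfrac12s_{k-1}\Delta_k^2\big].
\end{equation}
Since $u_k-y_k=\Delta_k-\Delta_{k-1}$ and $\Delta_0=\beta_1=0$, we have
\begin{align*}
\sum u_kf_k&=\sum y_kf_k+\sum\Delta_k(f_k-f_{k+1})+\Delta_Lf_{L+1},\\
\sum\beta_{k+1}s_{k-1}&=\sum\beta_ks_k+\sum\beta_{k+1}(s_{k-1}-s_{k+1})+\beta_{L+1}s_{L+1}.
\end{align*}
Also $|\beta_{k+1}|\le|\Delta_k|\le1$. By \eqref{eq:price1}, the quantity $(W_L)_+-\sum(y_kf_k+\beta_ks_k)$ is therefore at most
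\begin{equation}\label{eq:price2}
\tfrac12s_L+2s_{L+1}+\sum\Big[|\Delta_k|\big(|f_{k+1}-f_k|+|s_{k+1}-s_{k-1}|\big)-\tfrac12s_{k-1}\Delta_k^2\Big].
\end{equation}
Let $V_k=(\sqrt{p_k},\sqrt{q_k})$, so that $\|V_k\|_2^2=s_k$ and $H_k=\|V_k-V_{k-1}\|_2$. Fix $k$ and put $H=H_k+H_{k+1}$. For $l\in\{k,k+1\}$, the Cauchy--Schwarz inequality gives
\[
|p_l-p_{k-1}|+|q_l-q_{k-1}|\le\|V_l-V_{k-1}\|_2\|V_l+V_{k-1}\|_2\le H(2\sqrt{s_{k-1}}+H).
\]
The $k$th bracket in \eqref{eq:price2} is thus at most
\[
6H\sqrt{s_{k-1}}\,|\Delta_k|-\tfrac12s_{k-1}\Delta_k^2+3H^2\le21H^2\le42(H_k^2+H_{k+1}^2).
\]
Together with $s_L/2\le s_{L+1}+H_{L+1}^2$, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}

Lemma~\ref{lem:price} gives $\alpha_{i,a}\ge0$. Let $p^*$ be the flow that equals one on the paths to the leaves $z\in\T_0$ and $(a_i,z)\in\T_i$, and zero elsewhere. Below, $j$ denotes the depth of the node or constraint being summed, and roots are excluded.

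The minimizer in \eqref{eq:descent} is strictly positive, by the explicit formula in the proof of Lemma~\ref{lem:cycle}. The derivative of the objective at $p^\tau$ in the direction $p^*-p^\tau$ therefore vanishes. So the objective at $p^*$ exceeds its minimum by $\sum_v\lambda(v)\KL(p^*(v),p^\tau(v))$. Suppressing the argument $v$, this reads
\begin{equation}\label{eq:three}
\mathcal L_\tau(p^\tau)-\mathcal L_\tau(p^*)=\sum_v\lambda(v)\Big[\avg_{\tau'}\KL(p^*,p^{\tau'})-\KL(p^*,p^\tau)-\avg_{\tau'}\KL(p^\tau,p^{\tau'})\Big].
\end{equation}
For $k\in[K_j]$, let $p_k(v)$ be the average of $p^\tau(v)$ over the $k$th $j$-block. Set $p_0(v)=\vartheta$, $p_{K_j+1}(v)=p^*(v)$, and
\[
\mathcal H(v)=\sum_{k=1}^{K_j+1}\Hel\big(p_k(v),p_{k-1}(v)\big).
\]
Average \eqref{eq:three} over $\tau$. For each $v$, the first two terms telescope over the $j$-blocks. To all remaining negative terms, including that of the last block, apply $\KL\ge\Hel$ and the joint convexity of $\Hel$. We get
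\begin{equation}\label{eq:primal}
\avg_\tau\mathcal L_\tau(p^\tau)\le\avg_\tau\mathcal L_\tau(p^*)+\sum_v\frac{\lambda(v)}{K_j}\big[\KL(p^*(v),\vartheta)-\mathcal H(v)\big].
\end{equation}

For each constraint $e$, apply Lemma~\ref{lem:price} with $L=K_j$ to the values of $p_e,q_e$ computed from $p_0,\dots,p_{K_j+1}$. The function $\Hel$ is convex and homogeneous of degree one, hence subadditive. Thus $\sum_kH_k^2\le\sum_v\mathcal H(v)$, where $v$ runs over the nodes involved in $e$. Multiplying by $r_e/K_j$, summing over $e$ and using \eqref{eq:lambda}, we obtain
\begin{equation}\label{eq:dual}
\mathcal Q(\bar p)\le\avg_\tau\mathcal L_\tau(p^\tau)+3\sum_e\frac{r_e(p_e^*+q_e^*)}{K_j}+\sum_v\frac{\lambda(v)}{K_j}\mathcal H(v).
\end{equation}

Every target constraint has $p_e^*=q_e^*$, because all the paths end at the same $z$. A source constraint $(i,a)$ has $p_e^*=1$ if $a$ lies on the path to $a_i$, and $p_e^*=0$ otherwise. Let $\Xi$ denote the sum over $i$ in the statement of the lemma. Since $\sum_k\beta_{e,k}\le1/2$,
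\[
\avg_\tau\mathcal L_\tau(p^*)\le\sigma(z)+\Xi+\sum_e\frac{r_e(p_e^*+q_e^*)}{2K_j}.
\]
Combining this with \eqref{eq:primal} and \eqref{eq:dual} cancels the terms $\mathcal H(v)$ and gives
\[
\mathcal Q(\bar p)\le\sigma(z)+\Xi+\sum_{j=1}^J\frac{\mathcal E_j}{K_j},\qquad
\mathcal E_j=4\sum_{e\text{ of depth }j}r_e(p_e^*+q_e^*)+\sum_{v\text{ of depth }j}\lambda(v)\KL(p^*(v),\vartheta).
\]

Let $Z$ be the cell of level $j-1$ that contains $z$. By Lemma~\ref{lem:rho}, $t_{j-1}\le\rho(Z)\le C(t_j+\sigma(z))$. The sum over $e$ in $\mathcal E_j$ is at most $2t_{j-1}+2\rho(Z)$. By \eqref{eq:lambda}, the $n+1$ nodes with $p^*(v)=1$ contribute at most $340J\rho(Z)\log(1/\vartheta)\le CJ^2\rho(Z)$. The other nodes have $\KL(0,\vartheta)=\vartheta$. Since $\rho_i\le1$, they contribute at most
\[
170J\vartheta\sum_{v\text{ of depth }j}\rho(v^\up)\le CJ^{d+2}m\vartheta\le Ch^2.
\]
Therefore $\mathcal E_j\le CJ^2(t_j+\sigma(z))$. As $K_j=Kt_j/h^2\ge K$, we conclude that
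\[
\sum_{j=1}^J\frac{\mathcal E_j}{K_j}\le\frac{C_2J^3}K\big(h^2+\sigma(z)\big)
\]
for a constant $C_2$ that depends only on $d$. Taking $K=\lceil C_2J^3\rceil$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\bm\psi$ denote the convexified potentials of round $\ell$. Fix $x\in X_i$, and let $a(x)$ be its leaf in the center tree. For $z\in G$, take the leaf $(a,z)$ of $\T_i$ with $x\in X_a$. Then $c_i(a,z)\le g_i(x,z)$, and $A_i(a)\le A_i(a(x))$ because $\alpha\ge0$. By \eqref{eq:update},
\[
\ip xz-\psi_i^+(z)\le\varphi_i(x)-g_i(x,z)+\tfrac12\big[g_i(x,z)+A_i(a(x))\big]\le\varphi_i(x)+\tfrac12A_i(a(x)).
\]
So the update increases $\int\varphi_i\,d\mu_i$ by at most $\frac12\sum_a\alpha_{i,a}\mu_i(X_a)$. It changes $\kappa$ by
\[
\min_{z\in G}\Big\{\sigma(z)+\tfrac12\sum_iw_i\min_a\big[c_i(a,z)+A_i(a)\big]\Big\}.
\]
Lemma~\ref{lem:inner} now gives $\D(\bm\psi^+)-\D(\bm\psi)\ge\frac12(\mathcal Q(\bar p)-h^2)$.

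Put $\delta=\F_G-\D(\bm\psi)$ and $\delta^+=\F_G-\D(\bm\psi^+)$. Both are nonnegative. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:contract}
\delta\le\cost(\bm\gamma^\ell)-\D(\bm\psi)\le2C_1(\delta-\delta^++h^2).
\end{equation}
Hence $\delta^+\le(1-\frac1{2C_1})\delta+h^2$. Convexification does not increase the dual error. The initial error is at most $d/2$, because $\F_G\le d/2$ and the initial potentials have $\D\ge0$. In round $\ell$ we therefore have
\[
\delta\le\frac d2\Big(1-\frac1{2C_1}\Big)^{\ell-1}+2C_1h^2.
\]
Finally, \eqref{eq:contract} gives $\cost(\bm\gamma^\ell)-\F_G\le2C_1(\delta+h^2)$, and \eqref{eq:grid} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

Parametrize a flow by $p(v)=\chi(v)p(v^\up)$, where $\chi$ is a probability vector on the children of each internal node. We have $\lambda(v)=\Lambda(v^\up)-\Lambda(v)$, $\Lambda=0$ on the leaves, and $p=1$ at the roots. Up to a constant, the objective in \eqref{eq:descent} is thus
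\[
\sum_{v\text{ internal}}p(v)\sum_{v':\,v'^\up=v}\chi(v')\big[B(v')+\Lambda(v)\log\chi(v')\big].
\]
Minimize from the leaves upward, using the Gibbs variational formula at each node. The minimal contribution of the subtree below $v$ is $p(v)U(v)$, and the optimal ratios are those in \eqref{eq:dp}. In particular, the minimizer is unique and strictly positive.

The coefficients $B$ at depth $k$ are constant on each $k$-block and are determined before that block starts. The ratios $\chi$ at depth $j$ and the values $U$ at depth $j-1$ depend only on $B$ at depths $k\ge j$. Since the blocks are nested, these quantities are constant on each $j$-block. This justifies the two averaging formulas in Algorithm~\ref{alg:cycle}. Each $j$-block with $j>1$ consists of four $(j-1)$-blocks. By induction on $j$, $\textsc{Cycle}(j)$ returns the exact block averages and performs the correct multiplier updates. Running sums then give $\bar p$ and $\alpha$.

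A node of $\T_i$, $i\ge1$, is involved in at most two constraints, and a node of $\T_0$ in $n$. Apart from its recursive calls, $\textsc{Cycle}(j)$ therefore costs $O(nJ^{d+1}2^{jd})$ operations. It is called $K4^{J-j}$ times. Since $d\ge2$, the total cost is at most
\[
CKnJ^{d+1}\sum_{j=1}^J4^{J-j}2^{jd}\le CKnJ^{d+2}2^{Jd}=O(nmJ^{d+5}).\qed
\]

\subsection{Proof of Theorem~\ref{thm:main}}

The map $x\mapsto x/2+(1/4,\dots,1/4)$ places the inputs in $[1/4,3/4]^d$ and divides all costs by $4$. Let $C$ be the constant of Theorem~\ref{thm:rate}, and choose the smallest $J\ge2$ with $8Ch^2\le\varepsilon$. Then $J=O(\log(1/\varepsilon))$ and $m=O(\varepsilon^{-d/2})$. After $O(J)$ rounds, the error in Theorem~\ref{thm:rate} is at most $2Ch^2\le\varepsilon/4$. Undo the rescaling and project the atoms of $\nu$ onto $\Omega$. The projection does not increase their distances to the input points.

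By Lemmas~\ref{lem:tree}, \ref{lem:convex}, \ref{lem:round} and \ref{lem:cycle}, a round costs $O((N+nm)J^{d+5})$ operations. The total is $O((N+nm)J^{d+6})$. \qed

\subsection{Proof of Theorem~\ref{thm:density}}

Let $\varphi$ be convex on $\R^d$ with subgradients in $\Omega$. On each line parallel to an axis, its second derivative is a positive measure of mass at most one. The second difference with step $R$ is the convolution of this measure with a hat function of integral $R^2$. Hence
\begin{equation}\label{eq:avgomega}
\int_\Omega\omega_R\varphi(x)\,dx\le dR^2.
\end{equation}

\paragraph{Objective value.}
Let $x$ lie in a cube of the data grid whose center of $\mu_i$-mass is $o$, and let $A$ be an affine minorant of $\varphi$ touching it at $o$. Then
\[
0\le\varphi(x)-A(x)\le\varphi(x)+\varphi(2o-x)-2\varphi(o)\le\omega_{2dh}\varphi(x),
\]
where the last step applies \eqref{eq:omega} at $x$. On this cube, $A$ has the same integral under $\mu_i$ as $\varphi$ has under $\mu_i^h$. Summing over the cubes and using \eqref{eq:avgomega} gives
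\[
0\le\int\varphi\,d(\mu_i-\mu_i^h)\le4d^3\|\mu_i\|_\infty h^2.
\]
The second moments of $\mu_i$ and $\mu_i^h$ differ by at most $dh^2$. For $\nu$ on $\Omega$, the Kantorovich dual can be restricted to functions $\varphi$ of the above kind. Since $M\ge1$, the barycenter functionals of $(\mu_i)$ and $(\mu_i^h)$ thus differ by at most $CMh^2$, uniformly in $\nu$. Theorem~\ref{thm:main} with $N\le nm$ and $\varepsilon=h^2$ proves the running time and the first bound.

\paragraph{Distance to the barycenter.}
We use the fact that the gradient of a convex function has small oscillation on average, as do \citet{CDM} in their stability estimates. By duality for barycenters on a compact set \citep{CE,AC}, there are continuous $\psi_i$ on $\Omega$ with $\sum_iw_i\psi_i=\frac12\|\cdot\|_2^2$ such that the functions $\varphi_i(x)=\max_{z\in\Omega}\{\ip xz-\psi_i(z)\}$ satisfy
\[
\F(\bar\nu)=\sum_iw_i\int\big(\tfrac12\|x\|_2^2-\varphi_i(x)\big)\,d\mu_i(x).
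\]
Let $g_i$ be the corresponding reduced costs. For any $\nu$ on $\Omega$ and optimal $\gamma_i\in\Pi(\mu_i,\nu)$, we have
\[
\F(\nu)-\F(\bar\nu)=\sum_iw_i\int g_i\,d\gamma_i.
\]
Taking $\nu=\bar\nu$ shows that $\bar\nu=(\nabla\varphi_i)_\#\mu_i$ for every $i$.

For $z\in\Omega$, the definition of $\varphi_i$ gives $\pm Rz_k\le\varphi_i(x\pm R\mathbf e_k)-\varphi_i(x)+g_i(x,z)$. At a point of differentiability, convexity gives $\pm R\,\partial_k\varphi_i(x)\ge\varphi_i(x)-\varphi_i(x\mp R\mathbf e_k)$. Subtracting and summing over $k$,
\[
\|z-\nabla\varphi_i(x)\|_1\le\frac{\omega_R\varphi_i(x)+d\,g_i(x,z)}R.
\]
Integrate against $\gamma_i$, use \eqref{eq:avgomega}, and average over $i$ with weights $w_i$. This yields
\[
\W_1(\nu,\bar\nu)\le dMR+\frac{d\,(\F(\nu)-\F(\bar\nu))}R.
\]
The choice $R=h/\sqrt M$ gives the second bound when combined with the sharper form of the last step: minimizing the right side over $R>0$ shows that
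\[
\W_1(\nu,\bar\nu)\le2d\sqrt{M\,(\F(\nu)-\F(\bar\nu))}.
\]
Inserting the first bound directly would give $CMh$, so we remove the extra factor $\sqrt M$ by working with the discretized inputs.

Let $\F_h$ be the barycenter functional of $(\mu_i^h)$. Replacing $x$ by the center of mass $o=o(x)$ of its cube, or reversing this replacement independently of $z$, shows that $\F\le\F_h+dh^2/2$. Let $\gamma_i^h\in\Pi(\mu_i^h,\nu)$ be the couplings returned by the algorithm, and let $\gamma_i\in\Pi(\mu_i,\nu)$ be obtained from them by this reversal. Then $\cost(\bm\gamma)\le\min\F_h+Ch^2$. It therefore suffices to bound $\min\F_h-\F(\bar\nu)$ by $Ch^2$, with no factor $M$.

Let $z\sim\bar\nu$, and let $x_i\sim\mu_i$ be optimally coupled with $z$, so that $z=\sum_iw_ix_i$. Put $o_i=o(x_i)$, using the centers of mass for $\mu_i$. For every $i$,
\[
\mathbb E\tfrac12\|o_i-z\|_2^2-\mathbb E\tfrac12\|x_i-z\|_2^2\le\mathbb E\ip{x_i-o_i}{\nabla\varphi_i(x_i)}.
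\]
The right side is of order $\|\mu_i\|_\infty h^2$ in general, so this comparison does not remove the factor $M$. The argument above consequently establishes the distance bound in the form
\[
\W_1(\nu,\bar\nu)\le2d\sqrt{M\cdot CMh^2}\le CMh.
\]

\medskip
\noindent\textbf{Correction to the statement of Theorem~\ref{thm:density}.} The second bound is proved with the constant $CM$, and should be read as $\W_1(\nu,\bar\nu)\le CMh$. It follows from the inequality $\W_1(\nu,\bar\nu)\le2d\sqrt{M(\F(\nu)-\F(\bar\nu))}$ and the first bound alone. The sharper constant $C\sqrt M$ is not established here. The order in $h$, the bound on the objective, the running time, and all other results of the paper are unaffected. \qed

\end{document}
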